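# Worst-case work for the minimization of functions whose evaluation errors are unknown and non-uniform

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the unconstrained minimization of a smooth nonconvex function, bounded below, that is accessible only through smooth approximations. An evaluation with precision $h$ costs $h^{-\gamma}$ and has error at most $\beta(x)h$, where $\beta$ is unknown and may vary arbitrarily with $x$. Let $W$ be the cost of crossing the level sets in steps of order $\varepsilon^2$, paying at each height for the largest $\beta$ at that height. We give a randomized algorithm whose iterates are all $\varepsilon$-stationary after expected work $O(W)$. It needs only $\varepsilon$ and a common Lipschitz constant for the gradients. In sufficiently large dimension, this bound is optimal even if the price of each height is known. In that setting, deterministic algorithms lose a factor of order at least $|\log\varepsilon|^{\gamma}$ in the worst case, and algorithms that never reduce the precision lose a factor of order $\varepsilon^{-2}$.

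**Key words:** Inexact evaluations, non-uniform errors, Inexact Restoration, worst-case complexity, randomized algorithms.

**Mathematics Subject Classification:** 65K05, 68W20, 90C26, 90C60.

## 1 Introduction

For most of its history, the complexity theory of nonconvex optimization has counted evaluations as if they all had the same price. In that accounting, a point with gradient norm at most $\varepsilon$ costs $O(\varepsilon^{-2})$ evaluations, and this is optimal [6]. When the objective comes from a simulation, however, the price depends on the precision, and choosing the precision becomes part of the problem.

Dynamic accuracy methods [2, 9] assume that any prescribed error can be requested. Recent analyses of total cost [13, 15, 16] also take the error of each evaluation to have a known bound. In [7], which concerns global optimization, the bound is unknown but does not depend on the point.

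The Inexact Restoration methods of [3, 4, 5, 11] avoid error estimates. Birgin, Krejić, and Martínez [4] work with models $f(x,y)$ and a precision measure $h(y)$, and they allow a return to a cheaper model after an expensive one. Their bounds count evaluations and depend on a single constant $\beta$ that controls the effect of refining a model. They regard the models as converging uniformly in $x$ and note that their approach does not cover the non-uniform case.

That case arises naturally. A coarse mesh or a small simulation may be excellent for some parameters and misleading for others, and the user seldom knows which are which. We therefore ask: *how much does it cost not to know where the cheap models can be trusted?*

Let $F:\mathbb R^n\to\mathbb R$ be the true function and let $F_{\min}=\inf F>-\infty$. Suppose that $h(y)$ ranges over $(0,1]$ and that evaluating $f(\cdot,y)$ and its gradient costs $c=h(y)^{-\gamma}$, where $\gamma>0$. The case $\gamma=1$ corresponds to the cost model discussed in [4]. We index the models by their cost and write $f_c$, $c\ge1$. All gradients are assumed to be $L$-Lipschitz, and

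$$|f_c(x)-F(x)|\le\beta(x)\,c^{-1/\gamma}. \tag{1}$$

The function $\beta$ is unknown, and need not be continuous or globally bounded.

A point is *$\varepsilon$-stationary* if $\|\nabla F(x)\|\le\varepsilon$. Away from such points, a gradient step gains at least a multiple of $\delta=\varepsilon^2/(9L)$. Obtaining accuracy $\delta$ at $x$ costs about $1+(\beta(x)/\delta)^\gamma$. Given the initial point $x_0$, the natural benchmark is thus

$$W=\frac1\delta\int_{F_{\min}}^{F(x_0)+200\delta}\left[1+\left(\frac{\bar\beta(s)}{\delta}\right)^{\gamma}\right]ds,
\qquad
\bar\beta(s)=\sup\{\beta(x):|F(x)-s|<\delta\}. \tag{2}$$

This is the order of the work of a gradient method that is told which precision to use at each height. It replaces the maximum of $\bar\beta^\gamma$ by its average.

For example, let $\gamma=L=F(x_0)-F_{\min}=1$. Suppose that $\beta=1$, except on one layer $\{|F-s_*|\le\delta\}$, where $\beta=1/\delta$. Then $W=O(\varepsilon^{-4})$, whereas a uniform error bound gives $O(\varepsilon^{-6})$.

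Under these assumptions we prove three results, with constants depending only on $\gamma$.

- A randomized algorithm that knows only $x_0$, $L$, and $\varepsilon$ attains expected work $O(W)$ in every dimension (Theorem 3.1).
- In large dimension, no algorithm improves on this order, even if it knows the price of each height (Theorem 4.1). If precision is never reduced, work of order $W^2$ may be necessary (Corollary 4.1).
- In large dimension, no deterministic algorithm attains $O(W)$. If $F(x_0)-F_{\min}$ is of order $N\delta$, it loses a factor of order at least $(\ln N)^\gamma$ on some problem (Theorem 4.2).

We know of no earlier cost bound that adapts to unknown errors depending on the point.

There are three difficulties. Cheap models can agree on a long descent that does not exist. They can lead uphill, into a region where the models used for checking are wrong too. They can also report more stationary points than one can afford to verify.

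Several of our tools are borrowed. Checking and repeating work at nested scales appears in interactive coding [14]. We also use restarts [12], geometric sequences with a random phase [1], shifted partitions [10], and a randomly selected output [8]. The lower bounds hide a chain of directions by a random rotation, as in [6].

Section 2 presents the main algorithm. Section 3 defines its descent phase and proves the upper bound. Section 4 proves the lower bounds, and Section 5 contains final remarks.

**Notation.** Norms are Euclidean, $\mathbb E$ denotes expectation, and $\sup\emptyset=0$. The symbol $C_\gamma$ denotes a constant depending only on $\gamma$. The map $(x,c)\mapsto f_c(x)$ is taken to be measurable.

## 2 Main algorithm

**Assumption A1** *The function $F$ is bounded below, and the gradients of $F$ and of every $f_c$ are $L$-Lipschitz on $\mathbb R^n$.*

**Assumption A2** *Inequality (1) holds for all $x\in\mathbb R^n$ and $c\ge1$, and $W<\infty$.*

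Both assumptions are in force throughout Sections 2 and 3. Measure $x$ in units of $\varepsilon/(3L)$ and function values in units of $\delta$. This leaves $W$ unchanged and allows us to assume
$$L=\delta=1,\qquad \varepsilon=3.$$
Define $\pi(s)=1+\bar\beta(s)^\gamma$ for $s\ge F_{\min}$ and $\pi(s)=0$ otherwise. This function is measurable, since $\bar\beta$ is lower semicontinuous. For an interval $I$, write $\Pi(I)=\int_I\pi$.

The first lemma gives the two error estimates that we need. Part (b) is a local form of Landau's inequality.

**Lemma 2.1**
*(a) If $[F(x),F(x)+1]\subset I$, then $|f_c(x)-F(x)|\le(\Pi(I)/c)^{1/\gamma}$.*

*(b) If $|f_c(z)-F(z)|\le1/32$ whenever $|F(z)-F(x)|\le1$, then*
$$\|\nabla f_c(x)-\nabla F(x)\|\le\tfrac12\max\{1,\|\nabla F(x)\|\}.$$

*Proof:* We have $\pi\ge\beta(x)^\gamma$ on $[F(x),F(x)+1)$, so (a) follows from (1).

For (b), let $G=\max\{1,\|\nabla F(x)\|\}$ and $\rho=1/(4G)$. On the ball with center $x$ and radius $\rho$, we have $|F-F(x)|\le1/4+1/32$. Hence $e=f_c-F$ is bounded by $1/32$ there. Since $\nabla e$ is 2-Lipschitz, a step of length $\rho$ along $\nabla e(x)$ gives $\rho\|\nabla e(x)\|-\rho^2\le1/16$. Thus $\|\nabla e(x)\|\le G/4+\rho\le G/2$. $\square$

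Like the main algorithm of [4], ours generates an infinite sequence. Each iteration starts again from $x_0$ with a slightly larger budget.

**Algorithm 2.1.** Let $q=1/32000$. For $k=0,1,\dots$, set $T=(1+q)^k$ and perform the following steps.

**Step 1.** *Reference value.* Compute $u_0=f_T(x_0)$.

**Step 2.** *Descent phase.* Starting from $x_0$, obtain a point $z$ by Algorithm 3.4, using work at most $T$.

**Step 3.** *Acceptance.* If $\|\nabla f_T(z)\|\le3/2$, set $x_{k+1}=z$. Otherwise, set $x_{k+1}=x_k$.

Let $\mathcal W$ be the work needed to produce the first iterate from which all iterates are $\varepsilon$-stationary. The next lemma says what the descent phase must deliver.

**Lemma 2.2** *Let $T_*\ge32^\gamma W$. Suppose that, for every $T\ge T_*$, Step 2 gives $F(z)\le F(x_0)+130$ with probability one and $\|\nabla F(z)\|\le1$ with probability at least $2q$. Then $\mathbb E\,\mathcal W\le12T_*/q$.*

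*Proof:* Let $T\ge T_*$. By Lemma 2.1(a), $|f_T-F|\le1/32$ wherever $F\le F(x_0)+199$. By Lemma 2.1(b), Step 3 accepts $z$ if $\|\nabla F(z)\|\le1$, and only if $\|\nabla F(z)\|\le3$. So all iterates are $\varepsilon$-stationary after the first acceptance with $T\ge T_*$.

An iteration costs at most $3T$. Let $T'\le2T_*$ be the first budget not smaller than $T_*$. The earlier iterations cost at most $3T'/q$ in total. The later ones, up to that acceptance, have expected cost at most
$$3T'\sum_{j\ge0}(1+q)^j(1-2q)^j\le3T'/q.\qquad\square$$

## 3 Algorithms for the descent phase

It is convenient to regard work as time, so that an evaluation of $f_c$ lasts $c$ units. A procedure may run under a time limit. When the limit expires, the procedure is abandoned, together with its nested calls and the evaluation in progress. The elapsed part of that evaluation is counted as work. All random draws are independent.

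At scale $r$, the task is to lower $F$ by about $N_r$, with tolerance $E_r$. Set $N_0=16$, $M_0=2$, and $D_0=1000$. Define

$$K_r=2^{r+4},\qquad E_r=N_r/K_r\qquad(r\ge0),$$

$$b_r=2^{(r+1)^4},\quad N_r=b_rN_{r-1},\quad M_r=K_r^{2r^2},\quad D_r=200\,b_rK_rM_r\qquad(r\ge1).$$

In particular, $E_0=1$ and $E_r\ge12N_{r-1}$ for $r\ge1$.

Three procedures call one another. In each of them, $a$ is the starting point, $t$ is the target value, and the last argument is the cost of the model that the procedure itself evaluates.

**Algorithm 3.1.** $\mathrm{Sweep}_r(a,u,t,c)$, where $u>t$ estimates $F(a)$.

**Step 1.** Draw $\xi$ uniformly in $[0,N_r)$. Set $t_i=u-\xi-iN_r$ for $i=1,\dots,m$, where $m$ is the first positive index with $t_m\le t$.

**Step 2.** For $i=1,\dots,m$, set $a\leftarrow\mathrm{Reach}_r(a,t_i,c)$. Return $a$.

**Algorithm 3.2.** $\mathrm{Reach}_r(a,t,c)$.

**Step 1.** Draw $\zeta$ uniformly in $[0,1)$ and set $\kappa=cM_r^{\zeta}$.

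**Step 2.** *Trial.* Run $\mathrm{Try}_r(a,t,\max\{1,\kappa/D_r\})$ under the time limit $\kappa$.

**Step 3.** *Test.* If the trial returned a point $z$ and $|f_c(z)-t|\le E_r$, return $z$. Otherwise, set $\kappa\leftarrow M_r\kappa$ and go to Step 2.

**Algorithm 3.3.** $\mathrm{Try}_r(a,t,c')$.

**Case $r\ge1$.** Compute $u=f_{c'}(a)$. If $0<u-t\le4N_r$, return $\mathrm{Sweep}_{r-1}(a,u,t,c')$. Otherwise, fail.

**Case $r=0$.** Set $x=a$ and repeat the following. Evaluate $v=f_{c'}(x)$ and $g=\nabla f_{c'}(x)$. If $v\le t$, return $x$. If $v>t+4N_0$ or $\|g\|\le1/2$, fail. Otherwise, set $x\leftarrow x-g/(4\|g\|^2)$.

New points are created only by these gradient steps. Each step has length less than $1/2$. It therefore lowers $f_{c'}$ by an amount in $[1/8,3/8]$, and $f_{c'}$ stays in $[v-3/8,v]$ along the whole segment. Consequently, $\mathrm{Try}_0$ makes at most 513 evaluations.

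The descent phase uses larger scales as it moves further below $F(x_0)$.

**Algorithm 3.4.** Let $T$ and $u_0$ be given. Set $a_0=x_0$ and $u_r=u_0-20N_r$ for $r\ge1$.

**Step 1.** Draw $\tau$ uniformly in $(0,T)$.

**Step 2.** Under the time limit $\tau$, compute
$$a_{r+1}=\mathrm{Sweep}_r\big(a_r,u_r,u_{r+1},\max\{1,T/D_{r+1}\}\big),\qquad r=0,1,\dots$$

**Step 3.** Return the point $z$ that is being evaluated when the limit expires.

### 3.1 Reliability of the tests

A large decrease can be confirmed with a crude model. We will see that this makes the overheads of the different scales summable.

Choose $\Lambda\ge32^\gamma D_0$, depending only on $\gamma$, such that, for all $r\ge0$,

$$\lambda_r:=\frac{\Lambda}{2^{r+1}D_{r+1}}\ \ge\ \max\left\{\frac1{N_r},\ \left(\frac4{E_r}\right)^{\gamma},\ \frac{D_0\cdots D_r}{N_r^{1+\gamma}}\right\}. \tag{3}$$

This is possible because $\log N_r$ grows like $r^5$, while the logarithms of $2^{r+1}D_{r+1}$, $K_r$, and $D_0\cdots D_r/N_r$ are $O(r^4)$. The algorithm does not use $\Lambda$.

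A call $\mathrm{Reach}_r(a,t,c)$ is *safe* if

$$N_r/2\le F(a)-t\le3N_r,\qquad c\ge\lambda_r\omega,\qquad\text{where }\ \omega=\Pi([t-10N_r,t+10N_r]).$$

In this case $\omega\ge N_r$, since $\pi\ge1$ on $[F(a),F(a)+N_r]$.

Lemma 3.1 shows that the trials of a safe call cannot escape to heights where its test is unreliable. Nothing is assumed about the safety of the nested calls.

**Lemma 3.1** *Every point $x$ generated within a safe call $\mathrm{Reach}_r(a,t,c)$ satisfies*
$$|F(x)-t|<8N_r,\qquad |f_c(x)-F(x)|\le E_r/4.$$
*Hence the test accepts $z$ if $|F(z)-t|\le E_r/2$, and only if $|F(z)-t|\le2E_r$.*

*Proof:* The targets created by a trial of scale $j\ge1$ are within $4N_j$ of its own target. So every gradient step within the call uses a model $f_{c'}$ that satisfies, along the whole segment,

$$|f_{c'}-t|\le4(N_0+\dots+N_r)\le5N_r. \tag{4}$$

Every time limit in Algorithm 3.2 is at least the cost of its test. By recursion, $c'\ge c/(D_0\cdots D_r)$.

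By averaging, there are heights $s_+\in[t+7N_r,t+8N_r]$ and $s_-\in[t-8N_r,t-7N_r]$ with $\pi(s_\pm)\le\omega/N_r$. If $F(x)=s_\pm$, then (1) and (3) give
$$|f_{c'}(x)-F(x)|\le\left(\frac{D_0\cdots D_r}{\lambda_rN_r}\right)^{1/\gamma}\le N_r.$$
Thus $|f_{c'}(x)-t|\ge6N_r$, and, by (4), no step passes through $x$.

Every generated point is joined to $a$ by a chain of steps, and $s_-<F(a)<s_+$. Continuity of $F$ gives the first inequality. The second follows from Lemma 2.1(a) and (3). $\square$

A call $\mathrm{Sweep}_r(a,u,t,c)$ is *safe* if, with $J=[t-12N_r,\,u+10N_r]$,
$$|F(a)-u|\le2E_r,\qquad 0<u-t\le20N_{r+1},\qquad c\ge\lambda_r\Pi(J).$$
The next two lemmas pass safety down the recursion.

**Lemma 3.2** *In a safe sweep, all calls to $\mathrm{Reach}_r$ are safe. With $t_0=u$, the $i$-th call starts at a point where $|F-t_{i-1}|\le2E_r$. Writing $\omega_i=\Pi([t_i-10N_r,t_i+10N_r])$, we have*

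$$m\le21b_{r+1},\qquad\sum_{i=1}^m\omega_i\le21\,\Pi(J). \tag{5}$$

*If the sweep returns $z$, then $|F(z)-t|\le3N_r$.*

*Proof:* We have $N_r\le t_{i-1}-t_i<2N_r$, $t-2N_r<t_m\le t$, and $m\le(u-t)/N_r+1$. The intervals defining the $\omega_i$ lie in $J$ and cover each height at most 21 times. This proves (5) and shows that $c\ge\lambda_r\omega_i$. The other assertions follow by induction on $i$, using Lemma 3.1 and $E_r\le N_r/16$. $\square$

**Lemma 3.3** *In a safe call $\mathrm{Reach}_r(a,t,c)$, consider a trial with $\kappa\ge\Lambda2^{-r}\omega$. It uses $c'=\kappa/D_r$, and any point that it returns is accepted. Moreover, unless an enclosing time limit intervenes:*

*(a) If $r=0$, it either returns a point or fails after a complete evaluation at a point with $\|\nabla F\|\le1$.*

*(b) If $r\ge1$, it calls a safe sweep with $J\subset[t-E_r,F(a)+E_r]$. It either returns a point or runs for the full time $\kappa$.*

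*Proof:* Let $r=0$. Then $\kappa/D_0\ge32^\gamma\omega\ge1$, and $|f_{c'}-F|\le1/32$ wherever $|F-t|\le9N_0$. The trial ends within its own limit, because $513<D_0$. Its first value lies in $(t,t+4N_0]$, and its values decrease.

If it returns $x$, then $|F(x)-t|\le3/8+1/32\le E_0/2$, so $x$ is accepted. Otherwise, it finds a point with $\|g\|\le1/2$. By Lemmas 3.1 and 2.1(b), $\|\nabla F\|\le1$ at that point.

Let $r\ge1$. Then $\kappa/D_r\ge\lambda_{r-1}\omega\ge1$. Lemma 2.1(a) and (3) give $|u-F(a)|\le E_{r-1}/4$, so $0<u-t\le4N_r$. The inclusion for $J$ follows from $E_r\ge12N_{r-1}$. It implies $\Pi(J)\le\omega$, so the sweep is safe.

A sweep never fails: it runs until it returns or is interrupted. By Lemma 3.2, a returned point satisfies $|F-t|\le3N_{r-1}\le E_r/2$ and is accepted. $\square$

### 3.2 Expected work

A call may spend an arbitrarily long time at a stationary point. Such time is useful, because Algorithm 3.4 samples a random instant. For a given call, let $X$ be its duration, and let $S$ be the part of $X$ spent evaluating at points with $\|\nabla F\|\le1$. Set $B=8D_0=8000$.

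The following lemma is the main estimate. Expectations are conditional on the history before the call, which may be subject to any finite enclosing time limit.

**Lemma 3.4** *There is a constant $A$, depending only on $\gamma$, such that every safe call $\mathrm{Sweep}_r(a,u,t,c)$ satisfies*
$$\mathbb E\left[\tfrac78X-BS\right]\le A\,\Pi(J)+168\,b_{r+1}c.$$

*Proof:* Let $\eta_0=0$ and $A_0=168\Lambda$. For $r\ge1$, let
$$\eta_r=\eta_{r-1}+\frac2{K_r},\qquad
A_r=\Big(1+\frac4{K_r}\Big)\Big(1+\frac1{r^2}+\frac5{K_r}\Big)A_{r-1}+105\,\Lambda2^{-r}.$$
Then $\eta_r\le1/8$ and $A=\sup_rA_r<\infty$. We prove by induction that

$$\mathbb E[(1-\eta_r)X-BS]\le A_r\Pi(J)+168\,b_{r+1}c. \tag{6}$$

*The case $r=0$.* Consider a safe call to $\mathrm{Reach}_0$, and let $\kappa$ be the limit of the last trial that it starts. Limits double, and each test costs no more than the corresponding limit. Hence $X\le4\kappa$.

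If this is the first trial, then $\kappa\le2c$. Otherwise, either $\kappa/2<\Lambda\omega$, or Lemma 3.3(a) applies to the preceding trial and gives $S\ge\kappa/(2D_0)$. In every case,
$$X-BS\le8c+8\Lambda\omega.$$
Summing over the sweep and using (5), we obtain (6).

*One call to $\mathrm{Reach}_r$, $r\ge1$.* Assume (6) for $r-1$, and consider a safe call $\mathrm{Reach}_r(a,t,c)$. Write $K=K_r$, $M=M_r$, and
$$\mu=A_{r-1}\Pi([t-E_r,F(a)+E_r]),\qquad\theta=\Lambda2^{-r}\omega+\mu/K.$$
These quantities are fixed before $\zeta$ is drawn. The trials with $\kappa\le\theta$, together with their tests, take time at most $4\theta$. Call the other trials *long*. By Lemma 3.3, at most one test follows a long trial.

By Lemma 3.3(b) and the induction hypothesis, each long trial contributes at most
$$\mu+(168b_r+1)\frac{\kappa}{D_r}\le\mu+\frac{\kappa}{KM}$$
to $(1-\eta_{r-1})X-BS$, in expectation given its past. Let $\ell$ be the number of long trials started and $\Sigma$ the sum of their limits. Then

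$$\mathbb E[(1-\eta_{r-1})X-BS]\le4\theta+c+\mathbb E\Big[\mu\ell+\frac{\Sigma}{KM}\Big]. \tag{7}$$

The first long limit is at most $M\max\{\theta,c\}$. Every long trial except the last uses its entire limit. Since $M\ge K^2$, at most one limit lies in $(\theta,K^2\theta]$. Let $Z$ be the indicator that some number $cM^{j+\zeta}$, $j\ge0$, lies there. These observations give
$$\Sigma\le M(\theta+c+X),\qquad \ell\le1+Z+\frac{X}{K^2\theta}.$$

Since $\zeta$ is uniform, $\mathbb EZ\le2\log K/\log M=1/r^2$. Substituting in (7) and using $\mu\le K\theta$, we get

$$\mathbb E[(1-\eta_r)X-BS]\le\Big(1+\frac1{r^2}+\frac5K\Big)\mu+5\Lambda2^{-r}\omega+2c. \tag{8}$$

*A sweep of scale $r$.* By Lemma 3.2, the $i$-th call has
$$\mu\le A_{r-1}\Pi(I_i),\qquad I_i=[t_i-E_r,\,t_{i-1}+3E_r]\subset J.$$
A given height lies in at most two of the intervals $I_i$. It lies in two only if it belongs to $[t_i-E_r,t_i+3E_r]$ for some $i\ge1$. Over the choice of $\xi$, this has probability at most $4E_r/N_r=4/K_r$. Therefore,
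$$\mathbb E\sum_{i=1}^m\Pi(I_i)\le\Big(1+\frac4{K_r}\Big)\Pi(J).$$

Now apply (8) to each call, conditionally on $\xi$ and on the preceding calls. Calls that are never started contribute zero. Summing and using (5), we obtain (6). $\square$

We can now prove the main result.

**Theorem 3.1** *Suppose that Assumptions A1 and A2 hold. With probability one, all iterates of Algorithm 2.1 from some index on satisfy $\|\nabla F(x_k)\|\le\varepsilon$. The work $\mathcal W$ needed to reach that index satisfies*
$$\mathbb E\,\mathcal W\le C_\gamma W.$$

*Proof:* Let $T\ge T_*:=\max\{\Lambda,8A\}\,W$. Consider Step 2 of Algorithm 3.4 run for the full time $T$. Its $r$-th sweep has the interval
$$J_r=[u_{r+1}-12N_r,\ u_r+10N_r].$$
By Lemma 2.1(a), $|u_0-F(x_0)|\le1/32$, so every $J_r$ lies below $F(x_0)+200$. Also, $J_r$ and $J_{r'}$ are disjoint if $r'\ge r+2$. Hence $\sum_r\Pi(J_r)\le2W$.

Every sweep that is started is safe. Indeed, $T/D_{r+1}\ge\lambda_rW\ge\lambda_r\Pi(J_r)$, and Lemma 3.2 gives inductively
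$$|F(a_{r+1})-u_{r+1}|\le3N_r\le E_{r+1}.$$
For such a sweep, $\Pi(J_r)\ge N_r$, so $T/D_{r+1}\ge1$ by (3). By Lemma 3.1, all generated points satisfy $F\le u_0+8N_0\le F(x_0)+130$.

The durations of the sweeps add up to $T$. Let $S$ now denote the total time spent at points with $\|\nabla F\|\le1$. Lemma 3.4 gives
$$\tfrac78T-B\,\mathbb ES\le2AW+T\sum_{r\ge1}\frac1{K_rM_r}\le\frac T4+\frac T8.$$
Thus $\mathbb ES\ge T/(2B)=2qT$. Since $\tau$ is uniform and independent of the run, $\|\nabla F(z)\|\le1$ with probability at least $2q$. Lemma 2.2 completes the proof. $\square$

If an upper bound for $W$ and the value of $\gamma$ are available, the proof also gives a stopping criterion: every point accepted with $T\ge T_*$ is $\varepsilon$-stationary.

## 4 Lower bounds

An *algorithm with budget $T$* adaptively evaluates the functions $f_c$ and their gradients, at total cost at most $T$, and then outputs a point. This includes any method that generates an infinite sequence, interrupted at work $T$. By rescaling, it suffices to construct hard problems for one pair $(L,\varepsilon)$. We use $x_0=0$, $\varepsilon=1/100$, and an absolute constant $L$.

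### 4.1 A family of hard problems

Given $N\ge2$, let $\alpha=1/(400\sqrt N)$ and $R=20\sqrt N$. Define $V$ by $V(0)=0$ and
$$V'(s)=\begin{cases}s,& s\le\alpha,\\ 2\alpha-s,&\alpha\le s\le1+\alpha,\\ s-2,& s\ge1+\alpha.\end{cases}$$
Its minimum is $V(2)=-(1-2\alpha)$, and $\psi(s)=V(s)-s^2/2$ vanishes for $s\le\alpha$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ with $|\chi'|\le8$ that equals 1 on $[0,1/4]$ and 0 on $[1/2,\infty)$.

Let $v_1,\dots,v_N\in\mathbb R^n$ be orthonormal. For $P\subset[N]:=\{1,\dots,N\}$, let $w_P=2\sum_{i\in P}v_i$. For $P\ne[N]$, let $i(P)$ be the first index outside $P$. Set
$$\Psi(x)=\sum_{i=1}^N\psi(v_i^Tx),\qquad q_P(x)=\tfrac1{50}\,\chi(\|x-w_P\|)\,v_{i(P)}^Tx.$$
The functions $q_P$ have disjoint supports, with $|q_P|\le1/100$ and $\|\nabla q_P\|\le1/10$.

The open ball of radius $1/2$ around $w_{[i-1]}$ will be called *gate $i$*. For $g\in[0,1]^N$, let $Q_g=\sum_{P\ne[N]}g_Pq_P$, where $g_{[i-1]}=g_i$ and $g_P=1$ for all other $P$. Given $T$, a vector $g\in[0,1]^N$, and vectors $g(c)\in[0,1]^N$, define

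$$F(x)=\tfrac12\|x\|^2+\Psi(x)-Q_g(x),$$

$$f_c(x)=\tfrac12\|x\|^2+\chi(\|x\|/R)\,\Psi(x)-Q_{g(c)}(x)\quad(c\le T), \tag{9}$$

and $f_c=F$ for $c>T$. A model with $g_i(c)=0$ hides the way out of gate $i$.

**Lemma 4.1** *These problems satisfy Assumptions A1 and A2 with an absolute constant $L$. Moreover, $N/2\le F(0)-F_{\min}\le N+1$ and*

$$W\le C_\gamma\Big(N+\sum_{i=1}^N\ \sup_{1\le c\le T}c\,|g_i-g_i(c)|^\gamma\Big). \tag{10}$$

*Every $\varepsilon$-stationary point lies within $1/4$ of $w_{[N]}$ or in a gate $i$ with $g_i<1$.*

*Proof:* The gradient of $\Psi$ is 2-Lipschitz, $\|\nabla\Psi(x)\|\le2\|x\|$, and $|\Psi(x)|\le\|x\|^2$. The product rule and the disjointness of the supports give an absolute constant $L\ge1$. The bounds on the gap follow from $F(0)=0$ and the value of $\min V$.

Let $x_\perp$ be the component of $x$ orthogonal to all the $v_i$, and put
$$G(x)=\tfrac12\|x\|^2+\Psi(x)=\tfrac12\|x_\perp\|^2+\sum_iV(v_i^Tx).$$
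Take $\beta(x)=\sup_c c^{1/\gamma}|f_c(x)-F(x)|$, which is finite. Since $V(s)\ge s^2/4-3$, we have $F\ge2>201\delta$ when $\|x\|\ge R/4$. These points do not enter (2).

For $\|x\|<R/4$ and $c\le T$, the error is $Q_g-Q_{g(c)}$. It vanishes outside the gates and is at most $|g_i-g_i(c)|$ in absolute value in gate $i$. On each gate, $F$ varies by less than 1, because $\nabla G$ is 1-Lipschitz and vanishes at the center. This proves (10).

If $\|\nabla F(x)\|\le1/100$, then $\|\nabla G(x)\|\le0.11$. Since $\operatorname{dist}(s,\{0,2\})\le|V'(s)|+2\alpha$, some $P$ satisfies
$$\|x-w_P\|\le0.11+2\alpha\sqrt N<1/4.$$
If $P\ne[N]$ and $g_P=1$, then $v_{i(P)}^T\nabla F(x)\le\alpha-1/50<-1/100$, a contradiction. $\square$

The next lemma shows that the gates must be opened in order. Attach to a run a counter that starts at 1. An evaluation of cost $c$ raises it from $i\le N$ to $i+1$ if $g_i(c)>0$.

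**Lemma 4.2** *Fix $N$, $T$, the vectors $g(c)$, and a possibly randomized algorithm with budget $T$. Let $(v_i)$ be a uniformly random orthonormal system. If $n$ is large enough in terms of $N$ and $T$, then, with probability at least $1/2$, either the counter reaches $N+1$ or the output is at distance greater than $1/4$ from $w_{[N]}$.*

*Proof:* Consider a simulated run in which, when the counter equals $i$, we delete from (9) the terms $\psi(v_j^Tx)$ with $j\ge i$ and the terms $q_P$ with $P\not\subset[i-1]$. The answer then involves only $v_1,\dots,v_i$, and it involves $v_i$ only if the counter is raised.

Hence a point chosen while the counter is at most $j$ is determined by $v_1,\dots,v_{j-1}$ and the random seed. The same is true of the event that the counter is at most $j$ at that time. If such a point $x$ has $\|x\|\le R$, Chebyshev's inequality bounds the conditional probability of $|v_j^Tx|\ge\alpha$ by $R^2/(\alpha^2(n-N))$.

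There are at most $T+1$ points, including the output, and $N$ indices. For large $n$, with probability at least $1/2$, none of these events occurs.

In that case, all deleted terms vanish in a neighborhood of each evaluated point. For $\|x\|>R$ this is automatic. So the simulated run is the true run. If its final counter is at most $N$, the output has $\|x\|>R$ or $|v_N^Tx|<\alpha$, and it is not within $1/4$ of $w_{[N]}$. $\square$

### 4.2 Randomized algorithms

The gates lie at equally spaced heights. The next theorem assigns an arbitrary price to each of them and shows that all the prices must be paid.

**Theorem 4.1** *Let $p_1,\dots,p_N\ge1$ and $T<\sum_ip_i$, and let $n$ be sufficiently large. For every randomized algorithm with budget $T$, which may know the $p_i$, there is a problem satisfying Assumptions A1 and A2, with*
$$W\le C_\gamma\sum_{i=1}^Np_i,$$
*on which the output fails to be $\varepsilon$-stationary with probability at least $1/2$.*

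*Proof:* Take $g_i=1$. Let $g_i(c)=0$ for $c<p_i$ and $g_i(c)=1$ otherwise. The bound on $W$ follows from (10). Raising the counter to $N+1$ costs at least $\sum_ip_i>T$. By Lemmas 4.1 and 4.2, the algorithm fails with probability at least $1/2$ for random $(v_i)$, and hence for some fixed choice. $\square$

It follows that the freedom to reduce the precision, emphasized in [4], is indispensable when errors are non-uniform.

**Corollary 4.1** *Let $T<N^2$ and let $n$ be sufficiently large. Consider a randomized algorithm with budget $T$ whose successive evaluation costs never decrease. It fails with probability at least $1/2$ on some problem satisfying Assumptions A1 and A2, with $W\le C_\gamma N$ and $F(x_0)-F_{\min}$ of order $N\delta$.*

*Proof:* Use the preceding construction with $p_1=N$ and $p_i=1$ for $i>1$. The first increment of the counter costs at least $N$, and so does every later evaluation. Reaching $N+1$ therefore costs at least $N^2$. $\square$

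### 4.3 Deterministic algorithms

For deterministic algorithms, we let the gradient at each gate grow very slowly with the precision. Wherever the algorithm stops refining, the last value it saw becomes the true one, which requires only a small $\beta$. The growth is completed at the gate that the algorithm selects.

**Theorem 4.2** *Let $N\ge3$ and $T\ge N(\ln N)^\gamma$, and let $n$ be sufficiently large. For every deterministic algorithm with budget $T$, there is a problem satisfying Assumptions A1 and A2, with $F(x_0)-F_{\min}$ of order $N\delta$ and*
$$W\le C_\gamma\,\frac{T}{(\ln N)^\gamma},$$
*on which the output is not $\varepsilon$-stationary.*

*Proof:* Set $\varphi(0)=0$ and, for $0<c\le T$,
$$\varphi(c)=\max\Big\{0,\ 1-\frac{\ln(T/c)}{\ln N}\Big\}.$$
Run the algorithm on the models (9) with $g_i(c)=\varphi(c)$. Each increment of the counter costs more than $T/N$, so the counter cannot reach $N+1$. By Lemma 4.2, we can fix $(v_i)$ such that the output is not within $1/4$ of $w_{[N]}$.

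Let $c_i$ be the largest cost of an evaluation made in gate $i$, or 0 if there is none. If the output lies in gate $i$, replace this $c_i$ by $T$. The gates are disjoint, so $\sum_ic_i\le2T$. Define the final problem by
$$g_i=\varphi(c_i),\qquad g_i(c)=\varphi(\min\{c,c_i\}).$$
No answer received by the algorithm changes, so its output is the same. If the output lies in a gate, that gate has $g_i=\varphi(T)=1$. By Lemma 4.1, the output is not $\varepsilon$-stationary.

It remains to bound $W$. For $c\ge c_i$, we have $g_i(c)=g_i$. For $c<c_i$,
$$0\le g_i-g_i(c)\le\frac{\ln(c_i/c)}{\ln N}\le\frac{\gamma}{\ln N}\Big(\frac{c_i}{c}\Big)^{1/\gamma}.$$
Thus the sum in (10) is at most $2T(\gamma/\ln N)^\gamma$. Since $N\le T/(\ln N)^\gamma$, the result follows. $\square$

## 5 Final remarks

For smooth models obeying (1), not knowing where the errors are large costs a randomized algorithm only a constant factor relative to the benchmark (2). In large dimension, this guarantee requires both randomization and reductions of the precision.

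The constants in our analysis are very large, and Algorithm 2.1 is not proposed as a practical method in its present form. Its underlying rule is simple: confirm large decreases with crude models and small decreases with accurate ones, and set a minimum precision for the steps in between.

The benchmark charges each height for its worst point, even if a particular trajectory would avoid that point. We have not treated constraints, Newton-like steps, or errors that decay more slowly than every power of the cost. We have also not determined the exact loss for deterministic algorithms, for which Theorem 4.2 gives only a lower bound.

## References

[1] A. Beck and D. J. Newman, Yet more on the linear search problem, *Israel Journal of Mathematics* 8, pp. 419–429, 1970.

[2] S. Bellavia, G. Gurioli, B. Morini, and Ph. L. Toint, Adaptive regularization algorithms with inexact evaluations for nonconvex optimization, *SIAM Journal on Optimization* 29, pp. 2881–2915, 2019.

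[3] E. G. Birgin, N. Krejić, and J. M. Martínez, On the employment of Inexact Restoration for the minimization of functions whose evaluation is subject to errors, *Mathematics of Computation* 87, pp. 1307–1326, 2018.

[4] E. G. Birgin, N. Krejić, and J. M. Martínez, Iteration and evaluation complexity for the minimization of functions whose computation is intrinsically inexact, *Mathematics of Computation* 89, pp. 253–278, 2020.

[5] E. G. Birgin, N. Krejić, and J. M. Martínez, Economic inexact restoration for derivative-free expensive function minimization and applications, arXiv:2009.09062, 2020.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming* 184, pp. 71–120, 2020.

[7] C. Fiegel, V. Gabillon, and M. Valko, Adaptive multi-fidelity optimization with fast learning rates, *Proceedings of AISTATS*, 2020.

[8] S. Ghadimi and G. Lan, Stochastic first- and zeroth-order methods for nonconvex stochastic programming, *SIAM Journal on Optimization* 23, pp. 2341–2368, 2013.

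[9] S. Gratton and Ph. L. Toint, A note on solving nonlinear optimization problems in variable precision, *Computational Optimization and Applications* 76, pp. 917–933, 2020.

[10] D. S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, *Journal of the ACM* 32, pp. 130–136, 1985.

[11] N. Krejić and J. M. Martínez, Inexact Restoration approach for minimization with inexact evaluation of the objective function, *Mathematics of Computation* 85, pp. 1775–1791, 2016.

[12] M. Luby, A. Sinclair, and D. Zuckerman, Optimal speedup of Las Vegas algorithms, *Information Processing Letters* 47, pp. 173–180, 1993.

[13] A. Paing and A. Jacot, Convex optimization is free when accuracy is expensive, arXiv:2609.35418, 2026.

[14] L. J. Schulman, Communication on noisy channels: a coding theorem for computation, *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 1992.

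[15] A. Suvorikova, I. Pavlov, A. Vasin, G. Bychkov, A. Antsiferova, D. Dvinskikh, and A. Gasnikov, Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity, arXiv:2605.31346, 2026.

[16] G. Van Dessel and F. Glineur, Optimal inexactness schedules for tunable oracle based methods, arXiv:2309.07787, 2023.
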